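# On the exact convergence rate of AdamW with constant weight decay

Claude

*Autonomous unpublished manuscript*

**Abstract:** AdamW can be read as a preconditioned method for a regularized target function that changes at every step. Kreinin et al. estimated the gradient of this function under two-sided bounds on the preconditioner, without accounting for the change of the target. We determine the worst-case rate for AdamW with constant weight decay, momentum, bias correction and one stochastic gradient per step. We assume only that the loss is smooth and bounded below and that the noise has bounded variance. After $T$ steps of size $\eta$, the mean gradient norm of the target is of order

$$\min\Big\{1,\ \sqrt{\tfrac1{\eta T}+\tfrac{1-\beta_2}{\eta}+\eta}\Big\}.$$

The upper bound grows only polylogarithmically as the stabilizing constant tends to zero. One-dimensional examples match it up to a factor independent of $T$, $\eta$ and $\beta_2$.

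**Keywords:** AdamW, Weight Decay, Preconditioning, Nonconvex Optimization, Lower Bounds

## 1 Introduction

Training a model usually means solving

$$\min_{w\in\mathbb R^d} f(w)\tag{1}$$

from stochastic gradients $g_t$. Adaptive methods such as AdaGrad [2] and Adam [3] divide $g_t$, or its running average $m_t$, by a positive diagonal matrix $D_t$. AdamW [4] leaves the regularizer $\frac\lambda2\|w\|^2$ out of this scaling:

$$w_{t+1}=w_t-\eta D_t^{-1}m_t-\eta\lambda w_t.\tag{2}$$

For fixed $\lambda>0$, the gradient of $f$ need not tend to zero along (2). Kreinin et al. [1] therefore study a modified target function and its gradient,

$$\tilde F_t(w)=f(w)+\tfrac\lambda2\langle D_tw,w\rangle,\qquad R_t=\nabla\tilde F_t(w_t)=\nabla f(w_t)+\lambda D_tw_t.\tag{3}$$

Their Theorem 1 asserts that $\min_{t<T}\|R_t\|^2=O(1/(\eta T))$ for exact gradients, if $\alpha I\preceq D_t\preceq\Gamma I$ and the step is small. Their Theorem 3 is a stochastic version.

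The proofs add up one-step decreases as though $\tilde F_t$ were fixed, and the stochastic proof treats $D_t$ as independent of $g_t$. Moreover, for AdamW the lower bound $\alpha$ is typically $10^{-8}$, and no upper bound $\Gamma$ exists when the noise is unbounded. This leaves two questions. *Does AdamW make $R_t$ small when nothing is assumed about its preconditioner? How does the best possible bound depend on the parameters of the method?*

### 1.1 Related works

Without weight decay, Adam can fail on rare large gradients [5], while suitably tuned AdaGrad and Adam converge [6, 7].

With weight decay, the closest result is due to Zhou et al. [8]. They prove $O(\varepsilon^{-4})$ complexity for a target of the form (3). Their analysis uses bounded stochastic gradients and an exponentially decreasing weight decay, and their bound is polynomial in $1/\alpha$. Li, Dong and Lin [9] assume only smoothness and bounded variance, and bound $\|\nabla f\|_1$ at rate $\sqrt d\,T^{-1/4}$. They require $\lambda=O(\sqrt d\,T^{-3/4})$. Thus neither result covers a constant weight decay.

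For constant $\lambda$, Xie and Li [10] characterize the limit of full-batch AdamW, assuming that it exists. Wang and Ning [13] study the continuous-time dynamics for small $\lambda$ and construct a nonconvergent trajectory. They also describe work of Su et al. on unstable equilibria and oscillations. Other papers obtain convergence by changing the decay step [11, 12].

Several of our tools are borrowed. The predictable substitute for $D_t$ and the logarithmic summation come from [6, 7]. Lemma 1 is a relative of the average-update bound in [10]. The shifted iterate that absorbs momentum is standard [14], as is the normalization of an almost supermartingale [15]. The lower bound uses rare large gradients, as in [5], and a piecewise linear van der Pol oscillator.

### 1.2 Contributions

- **Convergence with constant weight decay.** We prove the rate $T^{-1/4}$ for every fixed $\lambda>0$ at batch size one (Theorem 2). We assume no bound on the gradients, the iterates or the preconditioner. To our knowledge this is the first such result. The proof is based on the target function divided by $\det D_t$.
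- **A valid form of the deterministic estimate.** The squared rate $O(1/T)$ of [1] is false for general bounded preconditioners. We prove it for the Adam preconditioner when $1-\beta_2=O(1/T)$, with no constant $\Gamma$ (Theorem 1).
- **A matching lower bound.** The dependence of Theorem 2 on $T$, $\eta$ and $\beta_2$ is exact (Theorem 3). This identifies all choices of $\eta$ and $\beta_2$ that attain the rate $T^{-1/4}$.

## 2 Main part

### 2.1 Weight decay and the moving target

Products, powers and quotients of vectors are taken coordinatewise. We identify a diagonal matrix with its diagonal. The superscript $i$ denotes a coordinate, and $\|\cdot\|$ is the Euclidean norm.

**Algorithm 1** AdamW with bias correction

```
Require: w_0, step η, decay λ, stabilizer α > 0, factors β1, β2
for t = 0, 1, ... do
    g_t ← stochastic gradient of f at w_t
    m_t ← (Σ_{j≤t} β1^(t−j) g_j ) / (Σ_{j≤t} β1^j)
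    v_t ← (Σ_{j≤t} β2^(t−j) g_j²) / (Σ_{j≤t} β2^j)
    D_t ← diag(√v_t + α)
    w_{t+1} ← w_t − η D_t^(−1) m_t − η λ w_t
end for
```

Put $n_t=\sum_{j=0}^t\beta_2^j$ and $\delta_t=1/n_t$. Then $0\le n_t-n_{t-1}\le1$ and $\delta_t=1-\beta_2+\beta_2^{t+1}/n_t$. Hence

$$v_t=(1-\delta_t)v_{t-1}+\delta_tg_t^2,\qquad \max\{\tfrac1{t+1},1-\beta_2\}\le\delta_t\le\tfrac1{t+1}+1-\beta_2.\tag{4}$$

A convergence proof has to use how $D_t$ evolves. To see this, take $f(w)=\frac12(w-1)^2$, $\lambda=1$, $\eta\le1$ and $m_t=f'(w_t)$ in (2), and let $D_t=1,3,1,3,\dots$. Put $r=1/(5-4\eta)$ and $w_0=(1-r)/2$. The iterates have period two, and $R_t$ alternates between $-r$ and $3r$. So $|R_t|\ge1/5$ for all $t$, however small the step is.

### 2.2 Convergence speed of AdamW with constant weight decay

We write $\mathbb E_t$ for expectation given $g_0,\dots,g_{t-1}$.

**Assumption 1.** *(Smoothness) The gradient of $f$ is $L$-Lipschitz, and $f(w_0)-f^*\le\Delta<\infty$, where $f^*=\inf f$.*

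**Assumption 2.** *(Noise) $\mathbb E_tg_t=\nabla f(w_t)$ and $\mathbb E_t\|g_t-\nabla f(w_t)\|^2\le\sigma^2$.*

**Assumption 3.** *(Parameters) $\eta,\lambda>0$, $\eta\lambda\le1$, $\lambda\|w_0\|_\infty\le1$, $0\le\beta_1<1$ and $\max\{\beta_1,\frac12\}\le\beta_2\le1$.*

Throughout, $C$ and $c$ are positive constants that depend only on $\beta_1$ and may change from line to line. Define

$$S=d\alpha+\frac{dL}\lambda+\sqrt d\,\sigma+\lambda\Delta,\qquad \Lambda=1+\ln\frac S{d\alpha},\qquad \rho=\frac1{\eta\lambda}\Big(\frac1T+1-\beta_2\Big).$$

For any $G>0$, the substitution

$$(w,\ f,\ g,\ \alpha,\ \eta)\mapsto\big(\lambda w,\ \tfrac\lambda Gf(\cdot/\lambda),\ g/G,\ \alpha/G,\ \eta\lambda\big)\tag{5}$$

gives a run of Algorithm 1 with unit weight decay and divides $R_t$ by $G$. With $G=S/d$ it yields

$$\lambda=1,\qquad \eta,L,\alpha\le1,\qquad \sigma^2,\Delta\le d,\qquad \Lambda=1+\ln(1/\alpha).\tag{6}$$

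The next four lemmas are stated under Assumptions 1–3 in the units (6). Put

$$\chi_t=|g_t|/D_t,\qquad u_t=m_t/D_t,\qquad \ell_t=\ln(1+v_t/\alpha^2).$$

The first two lemmas take the place of boundedness assumptions.

**Lemma 1.** *(Window sums) In every coordinate, $w_t^2\le Cn_t$, and for $0\le k\le t$,*

$$\sum_{j=k}^t(\chi_j^2+u_j^2+w_j^2)\le C(t-k+1+n_t\ell_t).$$

**Lemma 2.** *(Size of the preconditioner) For every $t$, $\mathbb E\|v_t\|_1\le Cd\Lambda$.*

The change of the target is controlled by a ratio of determinants, which telescopes.

**Lemma 3.** *(Change of the target) For $t\ge1$, $z\in\mathbb R^d$ and $M\ge0$,*

$$M+\tilde F_t(z)-f^*\le e^{d\delta_t}\frac{\det D_t}{\det D_{t-1}}\big(M+\tilde F_{t-1}(z)-f^*\big).$$

To treat noise and momentum, let $b=\beta_1/(1-\beta_1)$ and define, for $t\ge1$,

$$q_t=(\mathbb E_tg_t^2)^{1/2},\qquad P_t=\sqrt{(1-\delta_t)v_{t-1}+\delta_tq_t^2}+\alpha,\qquad \bar R_t=\nabla f(w_t)+P_tw_t,$$

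$$z_t=w_t-\eta bu_{t-1},\qquad \Phi_t=d+\eta^2\|u_{t-1}\|^2+\tilde F_{t-1}(z_t)-f^*,\qquad Q_t=\frac1{\Phi_t}\sum_i\frac{(\bar R_t^i)^2}{P_t^i}.$$

These quantities are determined before $g_t$ is drawn. The errors are measured by

$$a_t=\chi_t^2+u_{t-1}^2+w_t^2,\qquad A_t=\sum_i(1+D_{t-1}^i)a_t^i.$$

**Lemma 4.** *(One step) For $t\ge1$,*

$$\mathbb E_t\frac{\Phi_{t+1}}{\det D_t}\le\frac{\Phi_t}{\det D_{t-1}}\,e^{-\xi_t},\qquad \xi_t=\frac\eta2Q_t-d\delta_t-C\Big(\delta_t+\frac{\eta^2}d\Big)\mathbb E_tA_t.$$

We state the theorems in the original units and in the $\ell_1$ norm, which dominates the Euclidean norm. All proofs are in the Appendix. The first theorem concerns the iteration analyzed in Theorem 1 of [1].

**Theorem 1.** *Under Assumptions 1–3, let $\sigma=0$, $\beta_1=0$ and $\eta\le\alpha/(L+\lambda\alpha)$. Then for every $T\ge1$,*

$$\frac1T\sum_{t<T}\|R_t\|_1\le CS\Lambda^2\sqrt{d\rho}.$$

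The main result allows noise and momentum. Its step size is not restricted by $\alpha$ or $L$.

**Theorem 2.** *Under Assumptions 1–3, for every $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\|R_t\|_1\le CS\Lambda^2\min\Big\{1,\sqrt{d\rho+\eta\lambda}\Big\}.$$

*In particular, let $0<\varepsilon\le S$, $\eta\lambda=\sqrt{d/T}$ and $\beta_2\ge1-1/T$. A uniformly chosen iterate then satisfies $\mathbb E\|R_t\|_1\le\varepsilon$ for a number of stochastic gradients*

$$T=O\big(dS^4\Lambda^8\varepsilon^{-4}\big).$$

### 2.3 Accuracy of the solution

Theorem 2 says that a typical iterate is nearly stationary for its own target function. For fixed $\beta_2<1$, however, the bound does not vanish as $T\to\infty$. The next theorem shows that this is a property of the method.

**Theorem 3.** *(Lower bound) Let $L,\sigma,\Delta,\lambda>0$, $S_0=\min\{L/\lambda,\sigma,\lambda\Delta\}$ and $0<\alpha\le cS_0$. Take any $T\ge1$ and any $\eta,\beta_1,\beta_2$ allowed by Assumption 3. There is a one-dimensional problem with i.i.d. additive noise that satisfies Assumptions 1–3 and*

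$$\frac1T\sum_{t<T}\mathbb E|R_t|\ge cS_0\min\Big\{1,\sqrt{\rho+\eta\lambda}\Big\}.$$

Adding coordinates that stay at zero extends this example to any dimension. Combining it with Theorem 2 gives the exact rate.

**Corollary 1.** *Fix $d$, $\beta_1$ and the constants $L,\sigma,\Delta,\lambda,\alpha$ of Theorem 3. Uniformly in $T$, $\eta$ and $\beta_2$, the worst case of $\frac1T\sum_{t<T}\mathbb E\|R_t\|_1$ under Assumptions 1–3 is*

$$\Theta\Big(\min\Big\{1,\sqrt{\tfrac1{\eta T}+\tfrac{1-\beta_2}\eta+\eta}\Big\}\Big).$$

*Its minimum over $\eta$ is $\Theta\big((1/T+1-\beta_2)^{1/4}\big)$. It is $O(T^{-1/4})$ if and only if $\eta=\Theta(T^{-1/2})$ and $1-\beta_2=O(1/T)$.*

## 3 Conclusion

With constant weight decay and single samples, AdamW finds approximate stationary points of its moving target under smoothness and bounded variance alone. The motion of the target costs a term of order $\sqrt{(1-\beta_2)/\eta}$, which cannot be avoided in the worst case.

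Our results concern the Adam preconditioner and the quadratic regularizer, and the lower bound concerns the average over iterations. We do not claim that the dependence on $d$, $\lambda$ or $\Lambda$ is optimal. For very small $\lambda$ the bound of [9] is sharper.

## 4 Appendix

### 4.1 Proofs of lemmas

For $t\ge1$ we have $\delta_t\le2/3$, and therefore $-\ln(1-\delta_t)\le2\delta_t$. Smoothness gives $\|\nabla f\|^2\le2(f-f^*)$. Together with (6) and $\|w_0\|^2\le d$, this implies

$$f(w)-f^*+\|\nabla f(w)\|^2\le C(d+\|w\|^2),\qquad \mathbb E_t\|g_t\|^2\le C(d+\|w_t\|^2).\tag{7}$$

*Proof of Lemma 1.* Fix a coordinate. Put $H_t=n_t\ell_t$ and $V_t=v_t+\alpha^2\le D_t^2$, and set $\chi_j=u_j=H_j=0$ for $j<0$. For $t\ge1$, (4) and $1-x\le-\ln x$ give

$$\delta_t\chi_t^2\le1-(1-\delta_t)V_{t-1}/V_t\le\ell_t-\ell_{t-1}+2\delta_t.$$

Hence $\chi_t^2\le2+H_t-H_{t-1}$. This also holds for $t=0$, because $\chi_0\le1$. Consequently, for $k\le t$,

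$$\sum_{j=k}^t\chi_j^2\le2(t-k+1)+H_t,\qquad H_k\le H_t+2(t-k).\tag{8}$$

Next, $n_tv_t\ge\beta_2^jn_{t-j}v_{t-j}$ and $n_t\le(1+j)n_{t-j}$. So $D_{t-j}\le\beta_2^{-j/2}\sqrt{1+j}\,D_t$. Since $\beta_1\le\beta_2$,

$$|u_t|\le\sum_{j\ge0}\gamma_j\chi_{t-j},\qquad \gamma_j=\beta_1^{j/2}\sqrt{1+j},\qquad \sum_j(1+j)\gamma_j\le C.\tag{9}$$

By Cauchy–Schwarz, $u_t^2\le C\sum_j\gamma_j\chi_{t-j}^2$. Then (8) yields $\sum_{j=k}^tu_j^2\le C(t-k+1+H_t)$.

By convexity, $w_{t+1}^2\le(1-\eta)w_t^2+\eta u_t^2$. Unrolling gives

$$w_t^2\le1+\eta^2\sum_{k\ge0}(1-\eta)^k\sum_{j=t-1-k}^{t-1}u_j^2\le C(1+\eta H_t).\tag{10}$$

Let $N=t-k+1$. By (8) and (10), $w_j^2\le C(1+\eta H_t+\eta N)$ for $k\le j\le t$. If $\eta N\le1$, we sum this bound. If $\eta N>1$, we sum the recursion instead, which gives $\sum_{j=k}^tw_j^2\le w_k^2/\eta+\sum_{j=k}^tu_j^2$. In both cases the sum is at most $C(N+H_t)$.

Finally, $\chi_j^2\le n_j$. So (9) and the recursion give $w_t^2\le Cn_t$. □

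*Proof of Lemma 2.* Let $\bar v=\mathbb E\|v_t\|_1/d$. It is finite by (7) and the bound $w_j^2\le Cn_j$. The weights $\beta_2^{t-j}/n_t$ are nondecreasing in $j$, sum to one, and end at $1/n_t$. Lemma 1 and summation by parts give, in each coordinate,

$$\sum_{j\le t}\frac{\beta_2^{t-j}}{n_t}w_j^2\le C(1+\ell_t).$$

By (7) and Jensen's inequality,

$$\bar v\le C\big(1+\ln(1+\bar v/\alpha^2)\big)\le C\big(\Lambda+\ln(1+\bar v)\big).$$

This forces $\bar v\le C\Lambda$. □

*Proof of Lemma 3.* We have $D_t\ge\sqrt{1-\delta_t}\,D_{t-1}\ge e^{-\delta_t}D_{t-1}$. Thus each factor $e^{\delta_t}D_t^i/D_{t-1}^i$ is at least one, and their product is at least $\max\{1,\max_iD_t^i/D_{t-1}^i\}$. The claim follows because $M+f(z)-f^*\ge0$. □

*Proof of Lemma 4.* We work coordinatewise, omit the index $t$, and write $B=D_{t-1}$. The definitions give $B\le2\min\{D,P\}$, $\sqrt\delta q\le P$, $P\le B+\sqrt\delta q$, and

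$$|D-B|\le\sqrt\delta|g|+\delta B,\qquad |P-B|\le\sqrt\delta q+\delta B,\qquad |D-P|\le\sqrt\delta(|g|+q).$$

Put $\pi=\sqrt\delta q/P+\delta$. Then

$$|P-B|\le2\pi P,\qquad \Big|\mathbb E_t\frac gD-\frac{\nabla f(w)}P\Big|\le2\pi(\mathbb E_t\chi^2)^{1/2},\qquad \mathbb E_t\frac{|D-B|}D\le16\pi.\tag{11}$$

The second bound is Cauchy–Schwarz applied to $\chi|D-P|/P$. For the third, if $B\ge P/4$, use $D\ge P/8$. If $B<P/4$, then $\pi\ge3/4$, while $|D-B|/D\le1$ always holds.

The bias-corrected momentum satisfies

$$(1+b)m_t-bm_{t-1}=g+\theta(g-m_{t-1}),\qquad \theta=\frac{\beta_1^{t+1}}{1-\beta_1^{t+1}}\le C\delta.$$

Since $m_{t-1}=Bu_{t-1}$, it follows that

$$z_{t+1}-z_t=-\eta\Big(\frac gD+w+\theta\,\frac{g-Bu_{t-1}}D+bu_{t-1}\frac{B-D}D\Big).\tag{12}$$

In particular, $(z_{t+1}-z_t)^2+(z_t-w_t)^2+\eta^2u_t^2\le C\eta^2a$.

Let $\Phi^+=d+\eta^2\|u_t\|^2+\tilde F_{t-1}(z_{t+1})-f^*$. Smoothness of $f$ and expansion of the quadratic term give

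$$\Phi^+\le\Phi_t+\langle\nabla\tilde F_{t-1}(w_t),z_{t+1}-z_t\rangle+C\eta^2A_t.$$

By (11) and (12),

$$\mathbb E_t(z_{t+1}-z_t)=-\eta(\bar R/P+e_1),\qquad \nabla\tilde F_{t-1}(w_t)=\bar R+Pe_2,$$

with $e_1^2+e_2^2\le C\pi^2\mathbb E_ta$. By Young's inequality, their product in each coordinate is at most $-\eta\bar R^2/(2P)+C\eta P\pi^2\mathbb E_ta$. Also $P\pi^2\le4\sqrt\delta q+2\delta^2B$, and

$$q^i\le\sigma+\|\nabla f(z_t)\|+\eta b\|u_{t-1}\|\le C\sqrt{\Phi_t}.$$

Using $\Phi_t\ge d$ and $\eta\sqrt{\delta/d}\le\delta+\eta^2/d$, we obtain

$$\mathbb E_t\Phi^+\le\Phi_t\Big(1-\frac\eta2Q_t+C\Big(\delta+\frac{\eta^2}d\Big)\mathbb E_tA_t\Big).$$

Lemma 3 gives $\Phi_{t+1}/\det D_t\le e^{d\delta}\Phi^+/\det D_{t-1}$. The inequality $1+x\le e^x$ finishes the proof. □

### 4.2 Proofs of theorems

*Estimates common to Theorems 1 and 2.* We use the units (6). Fix an index $\tau$ and set

$$N=\max\{1,\lfloor n_\tau/4\rfloor\},\qquad I=\{\tau-N+1,\dots,\tau\},$$

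$$Y=1+\sqrt{\|v_\tau\|_1/d},\qquad K=\Lambda+\ln Y.$$

Then $n_\tau\le8N$. Lemma 2 gives $\mathbb EY^2\le C\Lambda$ and $\mathbb EK^4\le C\Lambda^4$. Since $\ell_\tau^i\le2K+\sqrt{v_\tau^i}/Y$, we have

$$\sum_i(D_\tau^i)^2\le dY^2,\qquad \sum_i(1+\ell_\tau^i)^2\le CdK^2,\qquad \ln\frac{\det D_\tau}{\alpha^d}\le dK.\tag{13}$$

If $n_\tau\ge4$, let $J=\{\tau-2N+1,\dots,\tau\}$, which consists of positive indices. For $\tau-2N\le t\le\tau$ we have $n_t\ge n_\tau/2$ and $\beta_2^{\tau-t}\ge1/2$. Hence $\delta_t\le1/N$ and $D_t\le2D_\tau$. Lemma 1, (7), (13) and Cauchy–Schwarz now give the pathwise bounds

$$\sum_{t\in J}\|w_t\|^2\le CNdK,\qquad \sum_{t\in J}\big(A_t+\Phi_t+\tilde F_t(w_t)-f^*\big)\le CNdKY.\tag{14}$$

If $n_\tau<4$, the first bound in (14) holds with $J=I=\{\tau\}$. In either case $\|R_t\|_1\le CY\sqrt d\,(\sqrt d+\|w_t\|)$ on $I$, so

$$\mathbb E\sum_{t\in I}\|R_t\|_1\le CNd\,\mathbb E[Y\sqrt K]\le CNd\Lambda.\tag{15}$$

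We shall prove

$$\mathbb E\sum_{t\in I}\|R_t\|_1\le CNd\Lambda^2\sqrt{\frac d{\eta N}+\nu},\tag{16}$$

with $\nu=0$ for Theorem 1 and $\nu=\eta$ for Theorem 2. By (15), only the case $n_\tau\ge4$ needs proof.

These bounds imply the theorems. Starting from $\tau=T-1$ and moving backwards, partition $\{0,\dots,T-1\}$ into blocks $I$. On each block, $1/N\le8\delta_t$. Sum (15) or (16) over the blocks, use (4) and $\sum_{t<T}(t+1)^{-1/2}\le2\sqrt T$, and undo the substitution (5).

*Proof of Theorem 1.* Put $\Psi_t=d+\tilde F_t(w_t)-f^*$ and $Q_t'=\Psi_t^{-1}\sum_i(R_t^i)^2/D_t^i$. Since $\eta(L+D_t^i)\le D_t^i$, smoothness gives

$$d\le d+\tilde F_t(w_{t+1})-f^*\le\Psi_te^{-\eta Q_t'/2}.$$

By (14), some $k\in J\setminus I$ has $\Psi_k\le CdKY$. Apply the last display and Lemma 3 alternately from $k$ to $\tau$. With (13), this yields

$$\frac\eta2\sum_{t\in I}Q_t'\le\ln\frac{\Psi_k}d+2d+dK\le CdK.$$

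Also $\|R_t\|_1^2\le Q_t'\Psi_t\sum_iD_t^i\le2dYQ_t'\Psi_t$. By Cauchy–Schwarz and (14),

$$\sum_{t\in I}\|R_t\|_1\le CdKY\sqrt{Nd/\eta}.$$

The run is deterministic, so $KY\le C\Lambda^{3/2}$. This proves (16). □

*Proof of Theorem 2.* By (14), there is a nonrandom $k\in J\setminus I$ with $\mathbb E\Phi_k\le Cd\Lambda^{3/2}$. By Lemma 4, the process

$$\Phi_t\,\frac{\det D_{k-1}}{\det D_{t-1}}\exp\Big(\sum_{j=k}^{t-1}\xi_j\Big),\qquad t\ge k,$$

is a nonnegative supermartingale. Put $Z=\sum_{t=k}^\tau\xi_t-\ln(\det D_\tau/\det D_{k-1})$. Since $\Phi_{\tau+1}\ge d$,

$$\mathbb EZ_+^2\le\mathbb Ee^Z\le\mathbb E\Phi_k/d\le C\Lambda^{3/2}.$$

The definition of $\xi_t$ and (13) give, pathwise,

$$\frac\eta2\sum_{t\in I}Q_t\le Z_++CdK+C\Big(\frac1N+\frac{\eta^2}d\Big)\sum_{t\in J}\mathbb E_tA_t.\tag{17}$$

Let $K^*=\max_{t\in J}\mathbb E_tK$. Doob's maximal inequality gives $\mathbb E(K^*)^4\le C\Lambda^4$. By (14) and Hölder's inequality,

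$$\mathbb E\Big[K\sum_{t\in J}\mathbb E_tA_t\Big]=\mathbb E\sum_{t\in J}A_t\,\mathbb E_tK\le CNd\,\mathbb E[K^*KY]\le CNd\Lambda^{5/2}.$$

Multiplying (17) by $K$ and taking expectations therefore gives

$$\mathbb E\Big[K\sum_{t\in I}Q_t\Big]\le CN\Lambda^{5/2}\Big(\frac d{\eta N}+\eta\Big).\tag{18}$$

By (7) and $w_t^2\le Cn_t$, we have $\delta_t\|q_t\|^2\le Cd$. So for $t\in I$,

$$\sum_iP_t^i\le\sum_iD_{t-1}^i+\sqrt{d\delta_t}\,\|q_t\|\le CdY.$$

Thus $\|\bar R_t\|_1^2\le CdYQ_t\Phi_t$. By Cauchy–Schwarz and (14),

$$\sum_{t\in I}\|\bar R_t\|_1\le Cd\sqrt N\,Y\Big(K\sum_{t\in I}Q_t\Big)^{1/2}.$$

Taking expectations and using $\mathbb EY^2\le C\Lambda$ and (18), we obtain (16) with $\bar R_t$ in place of $R_t$.

Finally, $R_t-\bar R_t=(D_t-P_t)w_t$, so

$$\mathbb E_t\|R_t-\bar R_t\|_1\le2\sqrt{\delta_t}\,\|q_t\|\,\|w_t\|\le CN^{-1/2}(d+\|w_t\|^2).$$

By (14), the expected sum over $I$ is at most $C\sqrt Nd\Lambda$. This is dominated by the right side of (16). □

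*Proof of Theorem 3.* It suffices to take $\lambda=1$ and $\alpha\le1$, and to construct problems with $L,\sigma,\Delta\le C_0$, where $C_0$ depends only on $\beta_1$. The general case follows from (5) with $G=S_0/C_0$.

Put $\delta=\delta_{T-1}$ and $s=\sqrt{\delta/\eta}$. By (4), $s^2\ge\rho/2$. So we must bound the average below by $c\min\{1,\max\{s,\sqrt\eta\}\}$. Since the terms $\beta_2^j$ are nonincreasing, $\delta\le\delta_t\le2\delta$ for $T/2\le t<T$.

Write $h_t=-g_t$. Let $a>0$ be a small constant, to be fixed by Cases 2 and 3. In those two cases, the constants in $O(\cdot)$ do not depend on $a$.

In Cases 1 and 2 we take $w_0=0$ and $f'(w)=-1+(w-W)_+$. The constant $W$ will bound all iterates, so that $R_t=D_tw_t-1$. Since $|R_0|=1$, this function also settles $T<24$. From now on $T\ge24$.

**Case 1: $s\ge a^3$.** Here rare gradients move the preconditioner faster than the iterate can follow. Let $p=\delta/4$. Independently at each step, let $h_t=1-\sqrt p$ with probability $1-p$, and $h_t=1-\sqrt p+1/\sqrt p$ otherwise. Call the second outcome a spike. The mean is one, the variance is at most one, and $\frac12\le h_t\le2/\sqrt p$.

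We first bound the iterates driven by this sequence. We have $h_t\le1+\sqrt p\,h_t^2$, and (4) gives

$$h_t^2/\sqrt{v_t}\le2\big(n_t\sqrt{v_t}-(n_t-1)\sqrt{v_{t-1}}\big).$$

Hence $\chi_t\le6+H_t'-H_{t-1}'$, where $H_t'=2n_t\sqrt{pv_t}\le4/\delta$ and $H_{-1}'=0$. So $\sum_{j=k}^t\chi_j\le6(t-k+1)+4/\delta$. The calculations (9) and (10), with first powers in place of squares, give $|w_t|\le C(1+\eta/\delta)\le C(1+a^{-6})=:W$.

Fix $t\ge T/2$ and a small constant $c_1\le1/4$. Put $N=\lceil c_1/\delta\rceil$ and $k=t-N+1$. Let $E_0$ and $E_1$ be the events that steps $k,\dots,t$ contain no spike and exactly one spike, respectively. They are independent of the earlier steps, and each has probability at least $c_1/8$.

If $N=1$, then $w_t=w_k$. Otherwise $\delta<c_1$, and on $E_0\cup E_1$,

$$|w_t-w_k|\le\eta\sum_{j=k}^{t-1}(2|m_j|+W)\le C\eta(\delta^{-1/2}+N-1)\le C\sqrt{c_1}.$$

Choose $c_1$ so that the right side is at most $1/120$.

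Since $\mathbb Ev_{k-1}\le2$, we have $v_{k-1}\le4$ with probability at least $1/2$. Condition on such a history. On $E_0$, $v_t$ equals a fixed number $v\le4$. On $E_1$, $v_t\ge v+\delta\beta_2^{N-1}/p\ge v+2$. So $1/D_t$ is smaller on $E_1$ than on $E_0$ by at least $1/30$. Consequently $|w_k-1/D_t|\ge1/60$ throughout one of the two events. There, $|R_t|=D_t|w_t-1/D_t|\ge1/240$. Hence $\mathbb E|R_t|\ge c$.

**Case 2: $s<a^3$ and $s^2\le\eta$.** Let $h_t=1+\zeta_t/2$ with independent uniform signs $\zeta_t$. Then $D_t\in[\frac12,\frac52]$ and $w_t\in[0,3]$, so we take $W=3$.

Put $N=\lceil1/\eta\rceil\le2s^2T\le T/4$. Fix $t\ge3T/4$ and let $k=t-N$. For $k\le j\le t$ we have $D_j-D_{k-1}=O(\delta N)=O(s^2)$. Unrolling (2) from step $k$ gives

$$R_t=U+\sum_{j=k}^{t-1}c_j\zeta_j+O(s^2),\qquad c_j\ge\tfrac{1-\beta_1}2\,\eta(1-\eta)^{t-1-j}.$$

Here $U$ depends only on the steps before $k$, and the $c_j$ are nonrandom. We have $\sum c_j^2\ge(\sum c_j)^2/N\ge c\eta$. By symmetry and Khintchine's inequality,

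$$\mathbb E\Big|U+\sum c_j\zeta_j\Big|\ge\mathbb E\Big|\sum c_j\zeta_j\Big|\ge\Big(\tfrac13\sum c_j^2\Big)^{1/2}.$$

Since $s^2\le a^3\sqrt\eta$, we get $\mathbb E|R_t|\ge c\sqrt\eta$ for small $a$.

**Case 3: $s<a^3$ and $\eta<s^2$.** Here a single noisy gradient starts an oscillation that exact gradients then sustain. Put $\omega=\eta s=\delta/s$. Then $\omega<s^3$ and $\omega T\ge1/s$.

*An invariant region.* Let $\varphi(x)=x$ for $|x|\le1$, and $\varphi(x)=2\operatorname{sign}x-x$ otherwise. For $\kappa\in[\frac12,2]$ define

$$\mathcal V_\kappa(x,y)=(\varphi(x)-y,\ \kappa x),\qquad U_\pm(x,y)=x^2+(y\pm x/2)^2,$$

$$B_\kappa(x,y)=(\tfrac52-\kappa)x^2+(2\kappa-\tfrac72)xy+y^2.$$

The form $B_\kappa$ is affine in $\kappa$ and positive definite at both endpoints, so it is uniformly positive definite. Direct calculation gives

$$\langle\nabla U_-,\mathcal V_\kappa\rangle=B_\kappa(x,y)\quad\text{when }U_-\le1,$$

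$$\langle\nabla U_+,\mathcal V_\kappa\rangle=-B_\kappa(x,-y)+O(|x|+|y|)\quad\text{everywhere}.$$

Fix an absolute constant $M\ge20$ such that the last expression is at most $-1$ when $U_+\ge M/2$. Let $\mathcal A=\{U_-\ge\frac12,\ U_+\le M\}$.

For small $a$, a step $\omega(\mathcal V_\kappa+O(a))$ cannot leave $\mathcal A$. Indeed, it increases $U_-$ when $\frac12\le U_-\le1$, decreases $U_+$ when $M/2\le U_+\le M$, and always changes both by $O(\omega)$.

*The problem.* Let $D_*=1+\alpha$, and use the coordinates

$$w=(1+ax)/D_*,\qquad D=D_*(1+asy).$$

Define $f'(w)=-(1+ax)(1+as\varphi(x))$ for $|x|\le\sqrt M+1$. Extend $f'$ continuously with slope one outside this interval, and start at $x=0$. Then $L,\Delta\le C$. On the interval,

$$R_t=as(1+ax_t)\big(y_t-\varphi(x_t)\big).\tag{19}$$

The additive noise equals $\pm\zeta$ with probability $1/(2T)$ each, where $\zeta=2\sqrt{a/\omega}$, and is zero otherwise. Its variance is $4a/(\omega T)\le1$. With probability at least $c$, it is nonzero exactly once before time $T$, at a step $t_0\in[T/2,2T/3]$, with value $-\zeta$. We work on this event.

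*The dynamics.* Before step $t_0$ the method rests at $x=y=0$, with $m_t=-1$ and $v_t=1$. Then $v_{t_0}=1+\delta_{t_0}(\zeta^2+2\zeta)$, so

$$x_{t_0}=0,\qquad y_{t_0}=\frac{2\delta_{t_0}}{\delta D_*}+O(a).$$

This point is within $O(a)$ of the segment $\{0\}\times[1,4]$, which lies in the interior of $\mathcal A$.

Let $e_t=f'(w_t)-m_t$. Then $|e_{t_0}|\le\zeta$ and $w_{t+1}-w_t=\eta(e_t-R_t)/D_t$. As long as the trajectory remains in $\mathcal A$,

$$|e_{t+1}|\le\beta_1\big(|e_t|+L|w_{t+1}-w_t|\big)\le\gamma|e_t|+O(a\omega),\qquad \gamma=\tfrac{1+\beta_1}2.$$

Since $\eta\zeta/a=2\sqrt{\eta/(as)}\le2a$, it follows that $\eta|e_t|/a=O\big(a(\gamma^{t-t_0}+\omega)\big)$. Moreover, (4) gives $v_{t+1}-v_t=2a\delta_{t+1}(x_{t+1}+O(a))$. Together with (19), these estimates yield

$$(x_{t+1},y_{t+1})=(x_t,y_t)+\omega\mathcal V_{\kappa_t}(x_t,y_t)+O\big(a(\gamma^{t-t_0}+\omega)\big),\tag{20}$$

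where $\kappa_t=\delta_{t+1}/(\delta D_*)\in[\frac12,2]$.

After $O(\ln(1/\omega))$ steps we have $\gamma^{t-t_0}\le\omega$. For small $a$ this happens before time $3T/4$. During these steps the point moves by $O(a)$ in total, so it stays in $\mathcal A$. Afterwards the error in (20) is $O(a\omega)$, so by invariance it stays in $\mathcal A$ up to time $T-1$.

*The residual.* Let $r_t=\varphi(x_t)-y_t$ and $N=\lceil1/\omega\rceil$. Consider a window $\{k,\dots,k+N\}$ in the last quarter of the run, and let $\bar r$ be the maximum of $|r_t|$ on it. By (20), $x_t-x_k=O(\bar r+a)$ on the window. Since $\varphi$ is Lipschitz, also $y_{k+N}-y_k=O(\bar r+a)$. On the other hand, (20) gives

$$y_{k+N}-y_k=x_k\,\omega\sum_{t=k}^{k+N-1}\kappa_t+O(\bar r+a).$$

The coefficient of $x_k$ is at least $1/2$. Hence $x_k$, and then $y_k$, are $O(\bar r+a)$. Because $U_-(x_k,y_k)\ge1/2$, this forces $\bar r\ge c$ for small $a$.

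Since $r_{t+1}-r_t=O(\omega)$, we have $|r_t|\ge c/2$ on a fixed fraction of the window. As $\omega T\ge a^{-3}$, disjoint windows of this kind cover a fixed fraction of the run. By (19), $\frac1T\sum_{t<T}|R_t|\ge cas$ on an event of probability at least $c$. Since $a$ depends only on $\beta_1$, this completes the last case. □
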